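# An Elementary Proof of the Exponential Separation of Sign-Rank and Margin Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hart and Hosseini (ECCC, 2026) showed that the OR of $k$ Equality tests on sufficiently long blocks has sign-rank between $2^k$ and $2^{k+1}$, although its margin complexity is $O(k)$. We give a short, self-contained proof of their theorem, with a slightly weaker hypothesis on the block length.

The original lower bound rests on the isotropic position theorem of Barthe and Forster. We show that this theorem is unnecessary: it suffices to rescale rows and columns around a permutation of maximum product. The remaining tools are Cauchy–Schwarz and a comparison of volumes. The same rescaling gives a short proof of Forster's spectral bound.

## 1 Introduction

A real matrix *realizes* a 0/1 matrix $F$ if it is positive on the ones of $F$ and negative on the zeros. The *sign-rank* $\mathrm{rank}^{\pm}(F)$ is the least rank of a realization. Up to an additive constant, its logarithm is the unbounded-error communication complexity of $F$ [PS86].

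The rows and columns of $\mathsf{OR}_k\circ\mathsf{EQ}_n$ are indexed by $k$-tuples of $n$-bit strings, and the entry at $(x,y)$ is one exactly when $x_i=y_i$ for some $i$. For large $n$, its sign-rank was until recently known only to lie between $\Omega(k)$ and $3^k$. Hart and Hosseini [HH26, Theorem 1] determined it within a factor of two for all $n\ge 10k2^k$. We reprove their result in the following form.

**Theorem 1.** *Let $k,n\ge1$ be integers. Then $\mathrm{rank}^{\pm}(\mathsf{OR}_k\circ\mathsf{EQ}_n)<2^{k+1}$. If $n\ge 7k2^k$, then also*

$$\mathrm{rank}^{\pm}(\mathsf{OR}_k\circ\mathsf{EQ}_n)\ge 2^k .$$

A basic obstacle to such a lower bound is that the entries of a realization can have very different magnitudes. The usual remedy is to factor the realization into vectors and put them in isotropic position [Bar98, For02]. We use the following elementary statement instead.

**Lemma 2 (Rescaling).** *Let $H$ be a real $N\times N$ matrix of rank $r$ with no zero entry. After multiplying its rows and columns by suitable positive numbers,*

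$$|H(x,y)|\le 1\ \text{ for all }x,y,\qquad\text{and}\qquad \sum_{x,y}H(x,y)^2\ge \frac{N^2}{r}.$$

### 1.1 Applications

**Margin complexity.** The margin complexity of $\mathsf{OR}_k\circ\mathsf{EQ}_n$ is at most $2k+1$ [HH26, Section 2], so Theorem 1 separates it exponentially from sign-rank. Hart and Hosseini use this to address a question from [LMSS07]. By passing to submatrices, they also obtain lower bounds for sparse disjointness and Hamming-distance thresholds. These consequences [HH26, Corollaries 5, 7 and 8] therefore no longer depend on isotropic position.

**Forster's bound.** Forster [For02] proved that every $F\in\{-1,1\}^{M\times N}$ satisfies

$$\mathrm{rank}^{\pm}(F)\ge \frac{\sqrt{MN}}{\|F\|_{\mathrm{op}}},\tag{1}$$

where a realization now has the same signs as $F$. We do not use (1), but it follows at once from Lemma 2; see Remark 5.

### 1.2 Technical motivations

The only earlier proof of the lower bound that we know is the one in [HH26]. It starts by quoting the isotropic position theorem, whose standard proof needs vectors in general position and a compactness argument over linear maps (see [For02, AMY16]). It then partitions the row vectors into cells, zeroes out exceptional rows and columns, and tests the altered matrix against a witness while tracking three error terms.

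Our proof replaces the quoted theorem by a finite argument of one paragraph. It works throughout with a single matrix, which is neither factored nor truncated. There are no exceptional columns, and all errors are controlled by one sum.

Three ideas are taken from [HH26]: the witness matrix, the use of a net to show that entries of the rare sign are mostly small, and the recursion for the upper bound.

The rescaling behind Lemma 2 is classical. It is a multiplicative form of Egerváry's duality for the assignment problem [Ege31], known in numerical linear algebra as *Hungarian scaling* [ON96, HPTH19]. Barak, Dvir, Wigderson, and Yehudayoff [BDWY11] combined a different scaling, due to Sinkhorn, with a trace inequality to bound the rank of design matrices. Kwan and Wigderson [KW23] used scaling in a similar way to bound inertia. Our contribution is the observation that Hungarian scaling can replace isotropic position here with no loss in the bound. We are not aware of an earlier use of it for sign-rank.

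**Idea of proof of Theorem 1.** Let $H$ be an $N\times N$ matrix of rank $r$ that is negative on pairs sharing a coordinate and positive elsewhere. Rescale it as in Lemma 2, and let $S$ be the sum of its squared entries. Since negative entries are rare and the rank is small, most rows have no significantly negative entry. The witness $A$ has operator norm $N$ and equals $2^k$ wherever $H$ is positive. Hence $\sum_{x,y} A(x,y)H(x,y)$ is at least $2^kS$, up to a small error. By Cauchy–Schwarz the same sum is at most $N\sqrt{rS}\le rS$, which forces $r\ge2^k$.

**Organization.** Section 2 sets up notation and one standard inequality. The upper bound is in Section 3, and Lemma 2 and the lower bound are in Section 4.

## 2 Preliminaries

We identify $n$-bit strings with the elements of $[q]$, where $q=2^n$. The identity and all-ones matrices are $I$ and $J$. We write $\langle A,H\rangle=\sum_{x,y}A(x,y)H(x,y)$ and $\|H\|_F^2=\langle H,H\rangle$, and $\|A\|_{\mathrm{op}}$ is the largest singular value of $A$. Multiplying rows and columns by positive numbers preserves both signs and rank.

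**Cauchy–Schwarz for low-rank matrices.** If $H$ has rank $r$, then every real matrix $A$ of the same size satisfies

$$\langle A,H\rangle\le\sqrt r\,\|A\|_{\mathrm{op}}\|H\|_F.\tag{2}$$

Indeed, let $\Pi$ be the orthogonal projection onto the column space of $H$. Then $\langle A,H\rangle=\langle \Pi A,H\rangle\le\|\Pi A\|_F\|H\|_F$, and $\|\Pi A\|_F\le\|\Pi\|_F\|A\|_{\mathrm{op}}=\sqrt r\,\|A\|_{\mathrm{op}}$. The case $A=I$ is the familiar trace bound on rank (see [Alo09]).

## 3 Sign-rank Upper Bound

The following construction is the recursion of [HH26, Lemma 9], specialized to Equality and divided by a positive factor.

**Lemma 3.** *For all $k,n\ge1$, we have $\mathrm{rank}^{\pm}(\mathsf{OR}_k\circ\mathsf{EQ}_n)\le 2^{k+1}-1$.*

*Proof.* The $1\times1$ matrix $H_0=[-1]$ realizes the empty OR. Given a realization $H_{j-1}$ of $\mathsf{OR}_{j-1}\circ\mathsf{EQ}_n$, choose $C>2\max|H_{j-1}(x,y)|$ and then $T>C/\min|H_{j-1}(x,y)|$. For $a,b\in[q]$, put

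$$H_j\big((x,a),(y,b)\big)=\big(T^{a-b}+T^{b-a}\big)H_{j-1}(x,y)+C.$$

If $a=b$, this is positive. If $a\ne b$, the first term exceeds $C$ in absolute value, so the entry has the sign of $H_{j-1}(x,y)$. Thus $H_j$ realizes $\mathsf{OR}_j\circ\mathsf{EQ}_n$.

The matrix $(T^{a-b}+T^{b-a})_{a,b}$ has rank at most two, so $\operatorname{rank}H_j\le2\operatorname{rank}H_{j-1}+1$. By induction, $\operatorname{rank}H_k\le2^{k+1}-1$. □

## 4 Sign-rank Lower Bounds

### 4.1 Rescaling and packing

*Proof of Lemma 2.* The statement does not depend on the order of the columns, so assume that the identity maximizes $\prod_x|H(x,\pi(x))|$ over all permutations $\pi$. Divide each row $x$ by $|H(x,x)|$. Now $|H(x,x)|=1$ for all $x$, and every permutation has product at most one.

Give a walk $x_0,x_1,\dots,x_t$ on $[N]$ the weight $\prod_{i=1}^t|H(x_{i-1},x_i)|$. A cycle extends to a permutation by fixing all other points, so its weight is at most one. Removing a cycle from a walk therefore never lowers the weight. Hence the walks starting at $x$ have a maximum weight $p_x>0$, attained by a simple path. Prepending $x$ to a best walk from $y$ shows that

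$$|H(x,y)|\,p_y\le p_x .$$

Divide each row $x$ by $p_x$ and multiply each column $y$ by $p_y$. All entries now lie in $[-1,1]$, and the diagonal entries are still $\pm1$. Applying (2) with $A$ equal to the diagonal part of $H$ gives $N\le\sqrt r\,\|H\|_F$. □

The next lemma is a simpler variant of [HH26, Lemma 12]. It uses the standard volume bound for separated sets.

**Lemma 4 (Packing).** *Let $H$ have rank $r\ge1$, entries in $[-1,1]$, and at most $K$ negative entries in each column. For $0<\tau\le1$, at most $(3/\tau)^rK$ rows contain an entry smaller than $-\tau$.*

*Proof.* Call such rows *bad*. Equip the $r$-dimensional row space with the $\ell_\infty$ norm, and take a maximal set $P$ of bad rows whose pairwise distances exceed $\tau$. The balls of radius $\tau/2$ around these rows are disjoint and lie in the ball of radius $3/2$ around the origin. Comparing volumes gives $|P|\le(3/\tau)^r$.

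For each row in $P$, mark one column in which it is smaller than $-\tau$. Every bad row is within distance $\tau$ of a row in $P$, so it is negative in a marked column. The marked columns contain at most $|P|K$ negative entries. □

### 4.2 Applications

**OR of Equalities**

*Proof of Theorem 1.* Lemma 3 gives the upper bound. For the lower bound, put

$$d=2^k,\qquad q=2^n\ge d^{7d},\qquad N=q^k,\qquad \tau=d^{-5}.$$

Suppose that some realization has rank $r\le d-1$. Negate it and apply Lemma 2. The resulting matrix $H$ has entries in $[-1,1]$, is negative when $x_i=y_i$ for some $i$, and is positive otherwise. Moreover, $S=\|H\|_F^2$ satisfies

$$rS\ge N^2.\tag{3}$$

*The negative entries are small.* Let $m_x\in(0,1]$ be the largest absolute value of a negative entry in row $x$. Each column has at most $kN/q$ negative entries, and $3/\tau\le d^7$. By Lemma 4, the number of rows with $m_x>\tau$ is at most

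$$d^{7(d-1)}\,\frac{kN}{q}\le \frac{kN}{d^{7}}\le\tau N.$$

Hence

$$\sum_x m_x\le2\tau N.\tag{4}$$

*The witness.* Up to a scalar, we use the same matrix as [HH26]:

$$A=(2J-qI)^{\otimes k},\qquad\text{that is,}\qquad A(x,y)=\prod_{i=1}^k\big(2-q\,\mathbf 1[x_i=y_i]\big).$$

The symmetric $q\times q$ matrix $2J-qI$ has square $q^2I$, so $A^{\mathsf T}A=N^2I$ and $\|A\|_{\mathrm{op}}=N$. By (2) and (3),

$$\langle A,H\rangle\le N\sqrt{rS}\le rS\le(d-1)S.\tag{5}$$

*Comparing entries.* For all $x,y$,

$$A(x,y)H(x,y)\ \ge\ d\,H(x,y)^2-2m_x|A(x,y)|.\tag{6}$$

If $H(x,y)>0$, this holds because $A(x,y)=d$ and $H(x,y)\le1$. If $H(x,y)<0$, then $|H(x,y)|\le m_x\le1$, and $|A(x,y)|\ge d$ because $q\ge4$. In that case both $|A(x,y)H(x,y)|$ and $dH(x,y)^2$ are at most $m_x|A(x,y)|$, which gives (6).

Every row of $A$ has absolute sum $(3q-4)^k\le d^2N$. Summing (6) and using (4) and $d\ge2$, we get

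$$\langle A,H\rangle\ \ge\ dS-4\tau d^2N^2\ \ge\ dS-\frac{N^2}{d}.$$

Together with (5), this gives $dS\le N^2$. Since $r<d$, this contradicts (3). □

**Forster's bound**

**Remark 5.** Let $F\in\{-1,1\}^{N\times N}$ have a realization $H$ of rank $r$, rescaled as in Lemma 2. Then

$$\|H\|_F^2\le\sum_{x,y}|H(x,y)|=\langle F,H\rangle\le\sqrt r\,\|F\|_{\mathrm{op}}\|H\|_F .$$

Since $\|H\|_F\ge N/\sqrt r$, we obtain $r\ge N/\|F\|_{\mathrm{op}}$. If $F$ is $M\times N$, repeat each row $N$ times and each column $M$ times. This produces a square matrix of order $MN$ with the same sign-rank and operator norm $\sqrt{MN}\,\|F\|_{\mathrm{op}}$, and (1) follows.
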